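# A constant disturbance can defeat every long horizon in robust MPC with nominal terminal conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust model predictive control (MPC) based on nominal predictions, the part of a disturbance that survives until the end of the prediction horizon $N$ is exponentially small. This suggests that, for large $N$, the robust terminal set can be replaced by a terminal equality constraint, or removed. This paper shows that the validity of this step depends on the gain used to tighten the constraints. We consider controllable linear systems with quadratic cost, whose tightened polytopic constraints contain a fixed neighborhood of the origin. We prove that: (i) for each fixed terminal weight there are a plant, a stabilizing tightening gain and a constant admissible disturbance for which both simplified controllers, started at the origin, become infeasible for every large $N$; (ii) even when the terminal equality constraint is rigorous, a constant disturbance can raise the optimal cost and the recovery time to order $N$; and (iii) if the tightening gain is the LQR gain and $N$ is large, both simplified controllers remain feasible forever from every state whose optimal cost is below a level proportional to $N$.

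## 1. Introduction

Robust MPC based on nominal predictions is attractive because its optimization problem is no larger than the nominal one [1], [2]. Much of its design effort goes into computing robust invariant sets, so it is useful to know when these can be avoided.

In [1], the constraints are tightened using the linear quadratic regulator (LQR) of the cost function. Alvarado, Krupa, Limon and Alamo [3] allow any stabilizing gain $K$. They prove that the terminal set only has to be robust against $\mathcal L(N)=(A+BK)^{N-1}\mathcal W$, where $\mathcal W$ is the disturbance set. They then argue, on practical grounds, that a terminal equality constraint can be used once $\mathcal L(N)$ is negligible, and they mention the option of removing the terminal constraint [3, §5]. We ask whether these simplifications are compatible with the free choice of $K$: *is some horizon long enough to keep the simplified controller feasible forever, at least when the plant starts at the origin?*

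Earlier results suggest a positive answer. Without disturbances, a long horizon or a large terminal weight replaces the terminal constraint on sublevel sets of the optimal cost [4], [5], [6]. In [7], constraint tightening without terminal constraints is justified for sufficiently small disturbances. Nominal terminal conditions are also exact when the tightening policy cancels each disturbance in finite time [8], [9]. The classical examples of non-robust MPC [10] use nonlinear systems and short horizons.

In this paper we show that the answer is negative. The obstruction is a *windup* of the optimal cost. The disturbance repeatedly induces the controller to lower its immediate cost by postponing its predicted arrival at the origin. These delays accumulate until the whole horizon is used up. We are not aware of an earlier description of this effect. The key points are:

- For each fixed terminal weight, one plant and one constant disturbance defeat all large horizons, from the origin. This holds with a terminal equality constraint, with a small terminal box, and with no terminal constraint. In the last case the state reaches a point from which no controller can guarantee the constraints.
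- Windup also occurs when $\mathcal L(N)=\{0\}$. Feasibility is then preserved, but recovery can take about $N$ samples after the disturbance has vanished.
- For any admissible gain, a failure from the origin needs a number of samples at least proportional to $N$. The example attains this order.
- With the LQR gain and a long horizon there is no windup from states of moderate cost. This needs no smallness condition on $\mathcal W$ beyond the origin being interior to the tightened constraints.

The theorems of [3], which assume a terminal set robust against $\mathcal L(N)$, are not affected.

Section 2 states the problem and Section 3 the results. Section 4 constructs the plant. Section 5 discusses the choice of terminal condition, and Section 6 concludes. The main proofs are in the appendices.

**Notation:** $\mathbb Z_i^j=\{i,\dots,j\}$, $\|x\|_Q^2=x^\top Qx$ and $(a)_+=\max\{a,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. The extreme eigenvalues of $Q$ are $\lambda_{\min}(Q)$ and $\lambda_{\max}(Q)$.

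## 2. Problem statement

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,\tag{1}$$
with $x(k)\in\mathbb R^n$, subject to $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$. The sets $\mathcal X$ and $\mathcal U$ are compact polytopes, and $\mathcal W$ is a zonotope centered at the origin. Given a gain $K$, let
$$A_K=A+BK,\qquad \mathcal H(0)=\{0\},\qquad \mathcal H(i)=\bigoplus_{j=0}^{i-1}A_K^j\mathcal W .$$

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, and $K_{\rm LQR}$ the associated gain. For a weight $\lambda\ge0$ and a tolerance $\tau\in[0,\infty]$, problem $\mathcal P_N(x)$ is
$$\begin{aligned}
\min_{\bar{\mathbf u}}\ &\sum_{i=0}^{N-1}\big(\|\bar x(i)\|_Q^2+\|\bar u(i)\|_R^2\big)+\lambda\|\bar x(N)\|_P^2\\
\text{s.t. }&\bar x(0)=x,\quad \bar x(i+1)=A\bar x(i)+B\bar u(i),\\
&\bar x(i)\in\mathcal X\ominus\mathcal H(i),\quad \bar u(i)\in\mathcal U\ominus K\mathcal H(i),\quad i\in\mathbb Z_0^{N-1},\\
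&\|\bar x(N)\|_\infty\le\tau .
\end{aligned}\tag{2}$$
This is the formulation of [3] with a simplified terminal condition. The value $\tau=0$ gives the terminal equality constraint, and $\tau=\infty$ removes the constraint.

We call a predicted trajectory a *plan*. The optimal plan $(\bar x^*,\bar u^*)$ is unique, and its cost is $V_N^*(x)$. The closed loop applies $u(k)=\bar u^*(0)$ for as long as $\mathcal P_N(x(k))$ is feasible.

**Assumption 1.**

(i) $(A,B)$ is controllable and $Q,R\succ0$.

(ii) $A_K$ is Schur stable.

(iii) The sets $\mathcal X\ominus\mathcal H(i)$ and $\mathcal U\ominus K\mathcal H(i)$ contain a ball around the origin whose radius is positive and independent of $i$.

Under this assumption, the linear law $u=Kx$ started at the origin satisfies the constraints with a positive margin for all disturbances. The control task is therefore easy from that initial state.

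## 3. Main results

The first theorem answers the question of the introduction.

**Theorem 1 (Loss of feasibility for every long horizon).** *For each $\lambda\ge0$ there are data $(A,B,\mathcal X,\mathcal U,\mathcal W,Q,R,K)$ satisfying Assumption 1, a vector $\bar w\in\mathcal W$ and an integer $N_0$ such that, for every $N\ge N_0$, the closed loop with $x(0)=0$ and $w(k)\equiv\bar w$ has the following properties.*

*(i) If $0\le\tau\le1/2$, then $\mathcal P_N(x(k))$ is infeasible at some $k\le N$.*

*(ii) If $\tau=\infty$, then at some $k\le N$ the state lies outside the maximal robust control invariant set of (1), and $\mathcal P_N$ becomes infeasible in finite time.*

*Proof.* See Appendix B.

The second theorem shows that windup is not caused by neglecting $\mathcal L(N)$.

**Theorem 2 (Windup with an exact terminal condition).** *Let $\lambda=1$ and $\tau=0$. There are data satisfying Assumption 1, with $\mathcal L(N)=\{0\}$ for $N\ge5$, a vector $\bar w\in\mathcal W$ and an integer $N_0$ with the following property. For every $N\ge N_0$, the closed loop with $x(0)=0$ and $w(k)\equiv\bar w$ is always feasible, and at some $k\le N$*
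$$V_N^*(x(k))\ge(N-1)/4 .$$
*Moreover, every trajectory of (1) that starts at this $x(k)$ and stays in $\mathcal X$ satisfies $\|x(k+i)\|_\infty\ge1/2$ for all $i\in\mathbb Z_0^{N-2}$, even if the disturbance is zero from time $k$ on.*

*Proof.* See Appendix B.

The third theorem states what a long horizon does guarantee.

**Theorem 3 (Guaranteed feasibility).** *Let Assumption 1 hold and fix $\lambda\ge0$. There are $c,C>0$ and $N_1$ such that the following holds for all $N\ge N_1$, all $\tau\in[0,\infty]$, all feasible initial states and all disturbances in $\mathcal W$.*

*(i) For every $k$ with $V_N^*(x(0))+Ck\le cN$, problem $\mathcal P_N(x(k))$ is feasible and $V_N^*(x(k))\le V_N^*(x(0))+Ck$.*

*(ii) If $K=K_{\rm LQR}$ and $V_N^*(x(0))+C\le cN$, then $\mathcal P_N(x(k))$ is feasible and $V_N^*(x(k))\le V_N^*(x(0))+C$ for every $k\ge0$.*

*Proof.* See Appendix C.

By part (i), the failure time in Theorem 1(i) is of exact order $N$.

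## 4. Construction of the plant

### 4.1. Dynamics, constraints and cost

Fix the constants
$$\nu=5\max\{1,\lambda\},\quad \varepsilon=\tfrac1{16},\quad M=2^{20}\nu,$$
$$\eta_2=2^{-16}/\nu,\quad \eta_1=2^{-28}\eta_2,\quad \eta_0=\eta_1/2,\quad h=30M\nu/\eta_0,$$
and let $\phi_j(g)=6(1-g)+\eta_jg$ for $j=0,1,2$.

For $L\in\{3,4\}$ and $\omega\in\{0,1/8\}$ we define a plant $\Sigma(L,\omega)$. It stores the last $L$ samples of
$$z=(p_1,p_2,y_1,y_2,q,r,g,d),\qquad\text{with set point}\quad z^\circ=(2,2,3,3,1,1,0,0).$$
We call $p_j$ the stocks, $y_j$ their capacities, $q$ the output and $r$ the reserve. Let $e_r$ and $e_d$ be the unit vectors of the coordinates $r$ and $d$. The dynamics and the state are
$$z(k+1)=z^\circ+u(k)+w_r(k)e_r+w_d(k)e_d,$$
$$x(k)=\big(z(k)-z^\circ,\dots,z(k-L+1)-z^\circ\big).$$
This is a shift register, so it is controllable. The set $\mathcal W$ is given by $|w_r|\le\omega$ and $|w_d|\le2h$. The disturbance $\bar w$ has $w_r=-\omega$ and $w_d=h$.

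Write $z,z',z''$ for the samples of age $0,1,2$ in $x$. Let $\mathcal U=\{u:\|u\|_\infty\le3h\}$. Let $\mathcal X$ be defined by $\|x\|_\infty\le3h$ and, for $j=1,2$,
$$0\le p_j\le y_j\le4,\qquad q\le p_j,\qquad |g|\le1,\qquad y_j\le\phi_j(g),\tag{3a}$$
$$p_j\le2p'_{3-j}+2h-|d'|,\qquad y_j\le\tfrac12y'_{3-j}+p'_{3-j}+2h-|d'|,\tag{3b}$$
$$r\le2r''+2\omega,\tag{3c}$$
$$p_1+\varepsilon p_2+r\le2(p'_2+\varepsilon p'_1)+2r''+2\omega,\tag{3d}$$
$$p_1+p_2+r\le\phi_0(g)+2\omega .\tag{3e}$$

The weights are $R={\rm diag}(1,1,1,1,M,1,1,1)$ and
$$\|x(k)\|_Q^2=\sum_{l=0}^{L-1}\|z(k-l)-z^\circ\|_R^2+\big(g(k)-d(k-1)\big)^2 .$$
The tightening gain is $Kx=\tfrac12(r'-1)e_r$. The eigenvalues of $A_K$ are $0$ and $\pm1/\sqrt2$.

### 4.2. The tightened constraints

Let $z[t]$ be the newest sample in the predicted state $\bar x(t)$. For $t\le0$, let $z[t]$ be the corresponding sample stored in $x$. For $t\ge-1$ define
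$$E_t=2\omega\big(1-2^{-\lceil t/2\rceil}\big),\qquad \hat r[t]=r[t]-E_t,\qquad \sigma_t=1-E_t .$$
Thus $E_{-1}=E_0=0$ and $E_1=\omega$. The set point of $\hat r[t]$ is $\sigma_t\in[3/4,1]$.

**Proposition 1.** *$\Sigma(L,\omega)$ satisfies Assumption 1. For $t\ge1$, the constraint $\bar x(t)\in\mathcal X\ominus\mathcal H(t)$ consists of (3a), a tightened box, and*
$$p_j[t]\le2p_{3-j}[t-1]-|d[t-1]|,\qquad y_j[t]\le\tfrac12y_{3-j}[t-1]+p_{3-j}[t-1]-|d[t-1]|,\tag{4a}$$
$$\hat r[t]\le2\hat r[t-2],\tag{4b}$$
$$p_1[t]+\varepsilon p_2[t]+\hat r[t]\le2\big(p_2[t-1]+\varepsilon p_1[t-1]\big)+2\hat r[t-2],\tag{4c}$$
$$p_1[t]+p_2[t]+\hat r[t]\le\phi_0(g[t])+2\omega-2E_t,\tag{4d}$$
*except that (3b) replaces (4a) when $t=1$. The state and input boxes are reduced by at most $2h$, and are not reduced on samples with index $\le0$.*

*Proof.* In $A_K^iw$, the component $w_d$ appears only in the sample of age $i$. Hence (3b) is tightened by $2h$ for $t\ge2$, and is unchanged for $t=1$.

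The newest $r$-entry of $A_K^iw$ is $2^{-i/2}w_r$ for even $i$ and zero for odd $i$. Hence (3e) is tightened by $E_t$, which gives (4d).

On $A_K^iw$, the functional $r-2r''$ equals $w_r$ for $i=0$, equals $-3\cdot2^{-i/2}w_r$ for even $i\ge2$, and vanishes for odd $i$. Hence (3c) and (3d) are tightened by $3E_t-2\omega$. Since $2E_{t-2}=4E_t-4\omega$, this gives (4b) and (4c). The same responses give the claim on the boxes.

At the origin, (3a) and the tightened boxes hold strictly, uniformly in $t$. Each tightened version of (3b)–(3e) has slack at least $1/2$. This proves Assumption 1(iii). Parts (i) and (ii) hold by construction. ∎

### 4.3. The mechanism

This subsection is an informal guide to the proof. Constraints (4) resemble a von Neumann growth model [11]. Two stocks exchange positions at each step. Each can double until it meets its decaying capacity, and can then grow only by a factor $3/2$. The heavily weighted output needs both stocks, so the plan tries to make them arrive together.

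At the first predicted step, (4a) is absent. The controller can then trade the stocks under the budget (4c), at prices $1$ and $\varepsilon$.

The disturbance rewards the choice $g=1$, which makes the first capacity much smaller than the second. To compensate, the controller spends almost all its budget on the expensive first stock. One sample later that stock is in the cheap position, and the trade is repeated. The stocks therefore decay geometrically in closed loop, although every plan predicts that they will grow. The controller draws on the reserve to support them until it is exhausted.

## 5. Consequences for the choice of the terminal condition

Theorem 1 shows that no rule of the form "choose $N$ so that $\|A_K^{N-1}\|$ is small enough" certifies feasibility for all gains. This is so even if the threshold depends on the plant and the initial state is the origin. A certificate is available with the terminal set of [3, Assumption 1(iv)], with a tightening that cancels disturbances exactly [8], [9], or with the LQR gain when it satisfies Assumption 1.

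**Remark 1.** Suppose that $x$ is feasible with $\tau=0$ for some horizon $N'$. Padding its plan with zeros bounds $V_N^*(x)$ uniformly in $N\ge N'$ and in $\tau$. Hence Theorem 3(ii) covers every such initial state once $N$ is large.

**Remark 2.** The two failures in Theorem 1 differ in severity. In part (i), the controller uses up the tolerance $\tau$, and the deficit exhibited in the proof is exponentially small in $N$. That statement concerns exact solutions of (2). In part (ii), robust constraint satisfaction becomes impossible, whatever controller is used afterwards.

**Remark 3.** The plant is designed to make the proof short, and its constants are extreme. The set $\mathcal X$ is not a box, $\mathcal W$ is not full-dimensional, $\bar w$ lies on its boundary, and $K$ is chosen by hand rather than by the synthesis procedure of [3]. We do not claim that windup is typical. Also, $\lambda$ is fixed before $N$, so terminal weights that grow with $N$ are not covered.

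## 6. Conclusions

A freely chosen tightening gain and a nominal terminal condition cannot in general be combined by lengthening the horizon. For a suitable linear plant, a constant admissible disturbance exhausts every long horizon, starting from the origin. With the LQR gain and a long horizon, the cost rises by at most a constant from states of moderate cost, and the simplified controllers remain feasible. It remains open which other gains, or which classes of constraints, exclude windup.

## Appendix A. The optimal first move

Throughout this appendix the plant is $\Sigma(L,\omega)$. We assume that either $\tau=\infty$, or $\tau\le1/2$ and $N-L$ is odd. In the second case let
$$T=N-L+2,\qquad r_{\min}=2^{-(T-1)/2}(\sigma_T-\tau)>0 .$$
Then $T$ is the only odd index in $\mathbb Z_{N-L+1}^{N-1}$.

Put $\vartheta=2^{-N/2}/(4\nu)$. Since $3/2>\sqrt2$, there is $N_0\ge10$ such that all $N\ge N_0$ satisfy
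$$\vartheta<\eta_0,\qquad (3/2)^{N-4}\vartheta>3.\tag{5}$$
We assume $N\ge N_0$.

### A.1. Fastest growth of a stock

For $0\le p\le y$, define $G_t=G_t(p,y)$ and $Y_t=Y_t(p,y)$ by
$$G_1=p,\quad Y_1=y,\qquad Y_{t+1}=\tfrac12Y_t+G_t,\quad G_{t+1}=\min\{2G_t,Y_{t+1}\}.$$
Let $\dot G_t$ be the right derivative at $s=0$ of $G_t(p+s,\max\{y,p+s\})$.

**Proposition 2.**

*(i) $G_t$ and $Y_t$ are continuous, piecewise linear, nondecreasing and positively homogeneous in $(p,y)$. Moreover, $\frac32G_t\le G_{t+1}\le2G_t$ and $0\le Y_t-G_t\le2^{1-t}y$.*

*(ii) $p\,\dot G_t\ge\frac12G_t$ and $\dot G_t\ge\frac12(3/2)^{t-1}$.*

*(iii) Let $0<p_j\le\eta_j$ for $j=1,2$, and $p_2\ge\varepsilon p_1$. If $G_t(p_2,\eta_2)>2\eta_2$, then $G_t(p_2,\eta_2)>G_t(p_1,\eta_1)$.*

*Proof.* Part (i) follows by induction, using $Y_{t+1}-G_{t+1}=(\frac12Y_t-G_t)_+\le\frac12(Y_t-G_t)$.

Let $p>0$. If the stock has doubled at every step before $t$, then $Y_t$ equals
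$$F_t=2^{1-t}y+\tfrac23\big(2^{t-1}-2^{1-t}\big)p .$$
Let $b\ge2$ be the first index with $F_b\le2^{b-1}p$, that is, with $4^{b-1}\ge3y/p-2$. Then
$$G_t=2^{t-1}p\quad(t<b),\qquad G_t=Y_t=(3/2)^{t-b}F_b\quad(t\ge b).\tag{6}$$

(ii) If $0<p<y$, a small increase of $p$ does not change $b$. For $t<b$ we get $p\dot G_t=G_t$. For $t\ge b$ we get
$$p\dot G_t=(3/2)^{t-b}\,\tfrac23(1-4^{1-b})\,2^{b-1}p\ge\tfrac12G_t .$$
The second inequality in (ii) follows from $G_t\ge(3/2)^{t-1}p$. In the remaining cases, $\dot G_t=(3/2)^{t-1}$ if $p=y$, and $\dot G_t=2^{t-1}$ if $0=p<y$. Both inequalities then hold directly.

(iii) The definition of $b$ gives $y/p\le4^{b-1}\le12y/p$. Part (i) gives $\frac34\,2^{b-1}p\le F_b\le2^{b-1}p$. Let $\alpha=\log_4(4/3)$, so that $(4/3)^{b-1}=(4^{b-1})^\alpha$ and $12^\alpha<2$. By (6),
$$G_t\le2\,(3/2)^{t-1}p^{1-\alpha}y^\alpha\quad(t\ge1),\qquad G_t\ge\tfrac34\,(3/2)^{t-1}p^{1-\alpha}y^\alpha\quad(t\ge b).$$
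For $t<b$ we have $G_t\le2^{b-2}p\le\sqrt{3py}\le2y$. Hence the lower bound applies whenever $G_t>2y$. Since $\eta_2/\eta_1=4^{14}$ and $(4/3)^{14}>56$,
$$\frac{G_t(p_2,\eta_2)}{G_t(p_1,\eta_1)}\ge\tfrac38\,\varepsilon\,(4/3)^{14}>1.\qquad∎$$

### A.2. Reduction to six variables

Fix $x\in\mathcal X$ with $d[0]=h$ and $r[0]\ge0$. The *move* of a plan is
$$v=(p_1,p_2,y_1,y_2,r,g):=\big(p_1[1],p_2[1],y_1[1],y_2[1],\hat r[1],g[1]\big).$$
Under $\bar w$, these are the values that the plant actually takes at the next sample. Write
$$G_t^j=G_t(p_j,y_j),\qquad Y_t^j=Y_t(p_j,y_j),\qquad G_t^{\min}=\min\{G_t^1,G_t^2\}.$$
Let $S_t=2^{(t-1)/2}r$ for odd $t$, and $S_t=2^{t/2}r[0]$ for even $t$. We call $v$ *admissible* if
$$0\le p_j\le y_j\le\min\{4,\phi_j(g)\},\qquad |g|\le1,\qquad p_1+p_2+r\le\phi_0(g),\tag{7a}$$
$$r\le2r[-1],\qquad p_1+\varepsilon p_2+r\le2\big(p_2[0]+\varepsilon p_1[0]\big)+2r[-1],\tag{7b}$$
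$$G_t^j\ge2-\tau,\quad Y_t^j\ge3-\tau,\quad S_t\ge\sigma_t-\tau,\qquad t\in\mathbb Z_{N-L+1}^{N-1}.\tag{7c}$$
Condition (7c) is void for $\tau=\infty$. Otherwise, its only inequality involving $r$ is $r\ge r_{\min}$. Define
$$\begin{aligned}
\Phi(v)={}&(L+1)g^2+(g-h)^2+\Omega(v)\\
&+\sum_{t=1}^{N-1}\nu_t\Big[\sum_{j=1}^2\big((2-G_t^j)_+^2+(3-Y_t^j)_+^2\big)+M(1-G_t^{\min})_+^2+(\sigma_t-S_t)_+^2\Big],
\end{aligned}$$
where
$$\nu_t=1+\min\{L,N-t\}+\lambda(L-N+t)_+\in[1,\nu],$$
$$\Omega(v)=\nu_1\Big[\sum_{j=1}^2\big((p_j-2)_+^2+(y_j-3)_+^2\big)+(r-\sigma_1)_+^2\Big].$$

**Proposition 3.** *There is a constant $V_0$, independent of the plan, such that:*

*(i) every feasible plan has an admissible move $v$ and costs at least $V_0+\Phi(v)$;*

*(ii) every admissible $v$ with $r\ge-2^{-N}$ is the move of a feasible plan that has $d[1]=0$ and costs exactly $V_0+\Phi(v)$.*

*Proof.* The dynamics and the stage cost do not couple $(g,d)$ with the first six coordinates. On those six coordinates the LQR input is zero, so $P$ weights a sample of age $l$ by $L-l$ times its weight in $R$. Counting the input, state and terminal terms, the cost of a plan is
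$$V_0+\sum_{t=1}^N\nu_t\Big[\sum_{j=1}^2\big((p_j[t]-2)^2+(y_j[t]-3)^2\big)+M(q[t]-1)^2+(\hat r[t]-\sigma_t)^2\Big]+(L+1)g^2+(g-h)^2+\Delta .$$
Here $V_0$ depends only on $x$. The remainder $\Delta$ is nonnegative, and vanishes if $d[t]=0$ for $t\ge1$ and $g[t]=0$ for $t\ge2$.

Call *line $j$* the pair (stock, capacity) that has index $j$ at odd $t$ and index $3-j$ at even $t$.

(i) By (3a), (4a) and induction, line $j$ is bounded above by $(G_t^j,Y_t^j)$ for $t\le N-1$. Also $q[t]\le G_t^{\min}$, and (4b) gives $\hat r[t]\le S_t$. These bounds give the cost inequality. Together with the terminal constraint they give (7c). Conditions (7a) and (7b) are among the constraints at $t=1$.

(ii) Take $d[t]=0$ and $q[t]=\min\{1,G_t^{\min}\}$ for $t\in\mathbb Z_1^{N-1}$. For $t\in\mathbb Z_2^{N-1}$ take $g[t]=0$ and $\hat r[t]=\min\{\sigma_t,S_t\}$, and give line $j$ the values $(\min\{2,G_t^j\},\min\{3,Y_t^j\})$. Finally, take $z[N]=z^\circ$. The cost is $V_0+\Phi(v)$, so it remains to check feasibility.

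At $t=1$, (3b) holds because $2h-|d[0]|=h\ge4$. Constraints (3a) and (4b)–(4d) follow from (7a), (7b) and the choice of $q[1]$.

For (4a), first note that $G_t<2$ implies $Y_t<3$ when $t\ge2$. Indeed, $G_{t-1}<2$, so $Y_{t-1}\le4$ by induction, starting from $Y_1\le4$. Then either $Y_t=G_t$, or $G_t=2G_{t-1}$ and $Y_t\le2+G_t/2<3$.

Now consider the step from $t$ to $t+1$. If $t=1$ or $G_t<2$, the line equals $(G_t,Y_t)$, and (4a) follows from the recursion. Otherwise its stock is $2$ and its capacity is at least $2$. The right-hand sides of (4a) are then at least $4$ and $3$, which suffices.

For (4b), either $\hat r[t-2]=S_{t-2}$ or $\hat r[t-2]=\sigma_{t-2}\ge3/4$, and the inequality holds in both cases. Inequality (4c) is a nonnegative combination of (4a) and (4b). For $t\ge2$, (3a) holds by construction, and (4d) holds because its left side is at most $5$.

All planned deviations from $z^\circ$ have modulus at most $12\le h$, so the boxes hold. The terminal constraint follows from (7c). ∎

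Suppose that the optimal move has $r\ge0$. By Proposition 3 it is a local minimizer of $\Phi$ over the admissible moves. By uniqueness of the optimal plan, that plan has $d[1]=0$.

### A.3. Structure of the optimal move

**Proposition 4.** *Let $x$ be as in A.2, and let $\mathcal P_N(x)$ be feasible. Suppose that the optimal move satisfies $r\ge0$, and also $r>r_{\min}$ if $\tau<\infty$. Then*
$$\vartheta\le p_1\le\eta_0,\qquad p_2\le\varepsilon p_1,\qquad r\le\varepsilon p_1 .$$

*Proof.* Each step assumes that a claim fails and finds an admissible perturbation, of small size $s>0$, that lowers $\Phi$. A *rate* is a right derivative at $s=0$. None of the perturbations increases $\Omega$.

We refer to the three kinds of terms in the sum defining $\Phi$ as line, output and reserve terms. If a nonnegative sequence grows by a factor of at least $3/2$ per step, its terms not exceeding $a$ sum to at most $3a$. With Proposition 2(i), this gives three bounds.

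- If $(p_j,y_j)$ stays above $(1-s)(p_j,y_j)$, the terms of line $j$ rise at rate at most $\nu\,[4\cdot6+6(9+8)]=126\nu$. Here we used $\sum_t(Y_t-G_t)\le8$.
- If this holds for both lines, the output terms rise at rate at most $6M\nu$.
- If $r$ becomes $(1-s)r$, the reserve terms rise at rate at most $4\nu$, because $S_t$ doubles along odd indices.

*Step 1: $p_j\ge\vartheta$ for $j=1,2$.* Suppose $p_j<\vartheta$. Replace $(p_j,y_j,r)$ by $(p_j+s,\max\{y_j,p_j+s\},r-s)$. This is admissible because $\vartheta<\eta_0\le\phi_j(g)$, and because $r>r_{\min}$ when $\tau<\infty$.

Only the reserve terms can rise. Their rate is at most
$$2\nu\sum_{t\le N-1,\ t\text{ odd}}2^{(t-1)/2}\le2\nu\,2^{N/2}=\frac1{2\vartheta}.$$
Let $t\le N-1$ be the last index with $G_t^j\le1$. The term $\nu_t(2-G_t^j)^2$ falls at rate at least $2\dot G_t^j$. We apply Proposition 2(ii). If $t=N-1$, this rate is at least $(3/2)^{N-2}>3/\vartheta$, by (5). Otherwise $G_t^j>1/2$, and the rate is at least $G_t^j/p_j>1/(2\vartheta)$. In both cases $\Phi$ falls, a contradiction.

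By (5), it follows that $Y_t^j\ge G_t^j>3$ for $t\ge N-3$. Hence every inequality in (7c) that depends on $v$ is strict, and (7c) can be ignored in the remaining steps.

*Step 2: $g=1$ and $y_j=\eta_j$.* Suppose $g<1$. Replace $g$ by $g+s$, and multiply the other five variables by $1-6s/\eta_0$. This is admissible because those variables are nonnegative and
$$\phi_j(g+s)\ge\phi_j(g)-6s\ge(1-6s/\eta_0)\,\phi_j(g),\qquad j=0,1,2 .$$
The rate of $\Phi$ is at most
$$12-2h+\frac6{\eta_0}(252\nu+6M\nu+4\nu)\le12-\frac{18M\nu}{\eta_0}<0 .$$
Hence $g=1$. If $y_j<\eta_j$, raising $y_j$ is admissible and strictly lowers $\Phi$. So $y_j=\eta_j$. By (7a), $p_j\le\eta_0<y_j$.

*Step 3: $p_2\le\varepsilon p_1$.* Suppose $p_2>\varepsilon p_1$. Replace $(p_1,p_2)$ by $\big((1+\varepsilon^2s)p_1,(1-s)p_2\big)$. Neither $p_1+p_2$ nor $p_1+\varepsilon p_2$ increases, so this is admissible. The line terms rise at rate at most $126\nu$.

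At indices with $G_t^2\le2\eta_2$, the value $G_t^{\min}$ falls at rate at most $G_t^2$. The output terms at these indices therefore rise at a total rate of at most $2M\nu\cdot6\eta_2=192\nu$.

At all other indices, Proposition 2(iii) gives $G_t^{\min}=G_t^1<G_t^2$, so the output terms do not rise. Since $G_t^1$ starts below $1/4$, ends above $3$ and at most doubles at each step, there is $t\le N-1$ with $G_t^1\in(1/4,1/2]$. This index is of the second kind, because
$$G_t^2\ge G_t(\varepsilon p_1,\varepsilon\eta_1)=\varepsilon G_t^1>2\eta_2 .$$
By Proposition 2(ii), its output term falls at rate at least
$$2M\cdot\tfrac12\cdot\varepsilon^2\cdot\tfrac12\cdot\tfrac14=512\nu .$$
This exceeds $126\nu+192\nu$, a contradiction.

*Step 4: $r\le\varepsilon p_1$.* Suppose $r>\varepsilon p_1$. Multiply $r$ by $1-s$ and both stocks by $1+\varepsilon s/2$. This is admissible because $\frac\varepsilon2(p_1+p_2)\le\varepsilon p_1<r$. Only the reserve terms can rise, at rate at most $4\nu$.

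By Proposition 2(ii), $G_t^{\min}$ rises at rate at least $\frac\varepsilon4G_t^{\min}$. As in Step 3, some index has $G_t^{\min}\in(1/4,1/2]$. Its output term falls at rate at least $M\varepsilon/16>4\nu$, a contradiction. ∎

## Appendix B. Proof of the loss of feasibility and of the windup

We keep the setting of Appendix A and run the closed loop with $x(0)=0$ and $w\equiv\bar w$. Call a time $k\ge1$ *regular* if:

- the problems at times $0,\dots,k-1$ are feasible;
- $r(k)\ge0$; and
- $r(k)>r_{\min}$ when $\tau<\infty$.

Since $u(0)=0$, we have $r(1)=1-\omega$ and $d(1)=h$, so time $1$ is regular. If times $1,\dots,k$ are regular, then $x(k)\in\mathcal X$ by the tightening at $t=1$. Moreover $d(k)=h$, by induction and the observation after Proposition 3.

**Proposition 5.** *Some time $k\le N-1$ is not regular.*

*Proof.* Suppose that all these times are regular. Proposition 4 gives
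$$\vartheta\le p_1(k)\le\eta_0,\qquad p_2(k)\le\varepsilon p_1(k),\qquad r(k)\le\varepsilon p_1(k),\qquad k\in\mathbb Z_2^{N-1}.$$
For $k\in\mathbb Z_3^{N-2}$, the budget in (7b) yields
$$p_1(k+1)\le2\big(p_2(k)+\varepsilon p_1(k)\big)+2r(k-1)\le\tfrac14p_1(k)+\tfrac18p_1(k-1).$$
By induction, $p_1(k)\le2^{3-k}\eta_0$. Since $64\nu\eta_0<1$, this gives $p_1(N-1)<\vartheta$, a contradiction. ∎

To cover both parities of $N$, we use the product $\Sigma(3,\omega)\times\Sigma(4,\omega)$, with product sets and block-diagonal matrices. It has 56 states and 16 inputs, and it satisfies Assumption 1. Problem (2) splits into the problems of the two factors.

**Proof of Theorem 1.** Take $\omega=1/8$.

(i) Consider the factor with $N-L$ odd. It suffices to show that its own closed loop becomes infeasible by time $N$. Let $k\le N-1$ be its first time that is not regular. If an earlier problem was infeasible, we are done. Otherwise $r(k)\le r_{\min}$.

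The index $T-1$ is even. By (4b), any feasible plan at $x(k)$ satisfies
$$\hat r[T-1]\le2^{(T-1)/2}r(k)\le\sigma_T-\tau=\sigma_{T-1}-\tau-\omega2^{-(T-1)/2}.$$
But $z[T-1]$ is the oldest sample in $\bar x(N)$, so the terminal constraint requires $\hat r[T-1]\ge\sigma_{T-1}-\tau$. Hence $\mathcal P_N(x(k))$ is infeasible.

(ii) For $\tau=\infty$, Appendix A applies to both factors. While all times so far are regular, the move $v=0$ is admissible, so the current problem is feasible by Proposition 3(ii). By Proposition 5, the closed loop therefore reaches a time $k\le N-1$ at which $r(k)<0$ in one factor.

Consider any continuation whose inputs satisfy $Ax(i)+Bu(i)\in\mathcal X\ominus\mathcal W$ for all $i\ge k$. Under $\bar w$, inequality (4b) at $t=1$ gives $r(i+1)\le2r(i-1)$. Hence $r(k+2j)\le2^jr(k)\to-\infty$, which contradicts the boundedness of $\mathcal X$.

Such a continuation would exist if $x(k)$ belonged to a robust control invariant subset of $\mathcal X$. It would also exist if $\mathcal P_N$ remained feasible forever. Both claims follow. ∎

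**Proof of Theorem 2.** Take $\omega=0$. Then $A_K^4\mathcal W=\{0\}$, so $\mathcal L(N)=\{0\}$ for $N\ge5$. Feasibility is preserved by the standard candidate [3, Theorem 1]: take $\bar u^*(i+1)+KA_K^iw$ for $i\le N-2$, followed by a zero input.

By Proposition 5, the factor with $N-L$ odd has $r(k)\le r_{\min}=2^{-(T-1)/2}$ at some $k\le N-1$. By (3c), every continuation in $\mathcal X$ satisfies $r(k+2j)\le1/2$ for $0\le2j\le T-3=N-L-1$.

For each $i\in\mathbb Z_0^{N-2}$, the state $x(k+i)$ stores one of these samples. The set point of $r$ is $1$, so $\|x(k+i)\|_\infty\ge1/2$. Applying this to the optimal plan, and using $Q\succeq I$, gives $V_N^*(x(k))\ge(N-1)/4$. ∎

## Appendix C. Proof of the feasibility guarantees

The proof combines the usual decay argument for optimal tails (see, e.g., [5]), the shifted candidate of [1], [3], and the LQR parametrization of [1]. The additional step is to show that the errors caused by the simplified terminal condition do not accumulate.

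All constants below are independent of $N$ and $\tau$. The symbol $e_N$ denotes a bound of the form $C'\theta^N$ with $\theta<1$, which may be enlarged finitely many times.

**Proof of Theorem 3.** By controllability there is a gain $K_d$ with $(A+BK_d)^n=0$. Hence there are $\delta>0$ and $\gamma>1$ with the following property. From any $\xi$ with $\|\xi\|\le\delta$, the law $u=K_dx$ stays in the balls of Assumption 1(iii), reaches zero in $n$ steps, and costs at most $\gamma\|\xi\|_Q^2$. Let
$$c=\lambda_{\min}(Q)\delta^2/2,\qquad \gamma'=\gamma\,\lambda_{\max}(Q)/\lambda_{\min}(Q).$$

*The end of the optimal plan is small.* Let $N\ge2n$ and $V_N^*(x)\le cN$. Then $\|\bar x^*(i_0)\|\le\delta$ for some $i_0\le N/2$. Let $J_i$ be the cost of the optimal plan from stage $i$ on, including the terminal term.

If $i\le N-n$ and $\|\bar x^*(i)\|\le\delta$, optimality gives $J_i\le\gamma\|\bar x^*(i)\|_Q^2$. In particular, $J_{i_0}\le\gamma\lambda_{\max}(Q)\delta^2$. If instead $i\ge i_0$ and $\|\bar x^*(i)\|>\delta$, then $J_i\le J_{i_0}\le\gamma'\|\bar x^*(i)\|_Q^2$. Therefore
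$$J_{i+1}\le J_i-\|\bar x^*(i)\|_Q^2\le(1-1/\gamma')J_i,\qquad i\in\mathbb Z_{i_0}^{N-n}.$$
So $J_{N-n}\le e_N$. Hence all optimal states and inputs with index at least $N-n$ have norm at most $e_N$. For $\bar x^*(N)$ this follows from the dynamics.

*A feasible candidate.* At the successor state, apply
$$\hat u(i)=\bar u^*(i+1)+KA_K^iw,\qquad i<N-n .$$
This gives $\hat x(i)=\bar x^*(i+1)+A_K^iw$ for $i\le N-n$. The constraints hold for $i<N-n$, because $\mathcal H(i+1)=\mathcal H(i)\oplus A_K^i\mathcal W$.

For large $N$ we have $\|\hat x(N-n)\|\le e_N\le\delta$. Completing the plan with $K_d$ gives a feasible plan with $\hat x(N)=0$.

The stage cost is Lipschitz on $\mathcal X\times\mathcal U$, and $\sum_i\|A_K^i\|<\infty$. Hence the candidate costs at most $V_N^*(x)+C$ for some constant $C$. Part (i) follows by induction.

*The LQR gain.* Let $K=K_{\rm LQR}$. Associate with each plan the vector $a$ with blocks
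$$a(i)=(R+B^\top PB)^{1/2}\big(\bar u(i)-K\bar x(i)\big),\qquad i\in\mathbb Z_0^{N-1}.$$
By the Riccati equation, the cost of the plan equals
$$\|x\|_P^2+\|a\|^2+(\lambda-1)\|\bar x(N)\|_P^2 .$$
Let $a_k$ be the vector of the optimal plan at time $k$, and $\hat a$ that of the candidate at time $k+1$. Let $\Pi$ delete the first block of a vector and append a zero block. Put
$$I_k=V_N^*(x(k))-\|x(k)\|_P^2 .$$
If $V_N^*(x(k))\le cN$, the preceding estimates give
$$\big|I_k-\|a_k\|^2\big|\le e_N,\qquad \|\hat a-\Pi a_k\|\le e_N,\qquad \|a_k\|=O(\sqrt N).\tag{8}$$

The cost is a quadratic form in the plan, and the feasible plans form a convex set. So the cost of the candidate exceeds the optimal cost by at least the value of this form on the difference of the two plans. As $Q,R\succ0$, that value is at least $2\mu\|\hat a-a_{k+1}\|^2$ for some constant $\mu>0$. Thus
$$I_{k+1}+2\mu\|\hat a-a_{k+1}\|^2\le\|\hat a\|^2 .$$
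Combining this with (8) and $\|\Pi\|\le1$ gives
$$I_{k+1}+\mu\|a_{k+1}-\Pi a_k\|^2\le I_k+e_N .\tag{9}$$

Now fix $e_N$ so that (8) and (9) hold. Take $N_1$ so large that $Ne_N\le1$ and $(1+N^2/\mu)e_N\le1$ for all $N\ge N_1$. Enlarge $C$ so that $C\ge2+\max_{x\in\mathcal X}\|x\|_P^2$. Let $\bar I=\max\{I_0,1\}$, so that $\bar I\le V_N^*(x(0))+1$.

Suppose that the problem at time $k$ is feasible and $I_k\le\bar I$. Applying (9) successively shows that, for $j\in\mathbb Z_0^N$, the problem at time $k+j$ is feasible and
$$I_{k+j}\le\bar I+je_N\le\bar I+1,\qquad V_N^*(x(k+j))\le V_N^*(x(0))+C\le cN .$$
Since $\Pi^N=0$,
$$a_{k+N}=\sum_{j=0}^{N-1}\Pi^{N-1-j}\big(a_{k+j+1}-\Pi a_{k+j}\big).$$
The Cauchy–Schwarz inequality and (9) then give
$$\|a_{k+N}\|^2\le\frac N\mu\big(I_k-I_{k+N}+Ne_N\big).$$
Hence either $I_{k+N}\le I_k$, or (8) gives $I_{k+N}\le(1+N^2/\mu)e_N\le1$. In both cases $I_{k+N}\le\bar I$. Induction over blocks of $N$ samples proves part (ii). ∎

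## References

[1] L. Chisci, J. A. Rossiter, G. Zappa, Systems with persistent disturbances: predictive control with restricted constraints, *Automatica* 37 (2001) 1019–1028.

[2] D. Q. Mayne, M. M. Seron, S. V. Raković, Robust model predictive control of constrained linear systems with bounded disturbances, *Automatica* 41 (2005) 219–224.

[3] I. Alvarado, P. Krupa, D. Limon, T. Alamo, Tractable robust MPC design based on nominal predictions, *Journal of Process Control* (2022), arXiv:2104.06088.

[4] D. Limon, T. Alamo, F. Salas, E. F. Camacho, On the stability of constrained MPC without terminal constraint, *IEEE Transactions on Automatic Control* 51 (2006) 832–836.

[5] A. Boccia, L. Grüne, K. Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, *Systems & Control Letters* 72 (2014) 14–21.

[6] M. Perez, I. Sanchez, F. Fele, D. Limon, On the recursive feasibility and stability of MPC without terminal constraints, arXiv:2611.23017 (2026).

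[7] J. Köhler, M. A. Müller, F. Allgöwer, A novel constraint tightening approach for nonlinear robust model predictive control, *American Control Conference*, 2018.

[8] A. Richards, J. How, Robust stable model predictive control with constraint tightening, *American Control Conference*, 2006.

[9] G. Schildbach, Deadbeat robust model predictive control: robustness without computing robust invariant sets, arXiv:2311.06880 (2023).

[10] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, Examples when nonlinear model predictive control is nonrobust, *Automatica* 40 (2004) 1729–1738.

[11] J. von Neumann, A model of general economic equilibrium, *Review of Economic Studies* 13 (1945) 1–9.
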